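# Posterior Modes in Graphical Models Under Completely Monotone Priors: A Sharp Threshold for Uniqueness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sparse precision matrix is often estimated by a posterior mode under a shrinkage prior, computed by local linear approximation (LLA). The posterior is multimodal, however, and known uniqueness results need eigenvalue restrictions and bounded concavity, which excludes the horseshoe. We determine when a mode is identified by its graph. Consider $n$ observations and a completely monotone prior with tail exponent $a$ and small global scale. A graph with at most $(1-\epsilon)n/(2a)$ edges carries at most one mode, for all standardized data and in every dimension. With $(1+\epsilon)n/(2a)$ edges this fails. For the graphical horseshoe the threshold is $n/4$. We also prove that the horseshoe penalty is a Bernstein function, which gives uniqueness up to order $n$ edges at every scale. Further, LLA converges to a mode from almost every start, and every sparse mode containing the true graph is consistent without eigenvalue conditions. Dense starts, in contrast, leave a false positive rate that no choice of global scale removes.

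## I. Introduction

Maximum a posteriori (MAP) estimation is a fast route to Bayesian structure learning in Gaussian graphical models, and it produces exact zeros. Sagar, Datta, Banerjee and Bhadra [1] made it available for the graphical horseshoe (GHS) [2], and for other completely monotone priors, through the LLA algorithm of Zou and Li [3]. Their algorithm seeks a local optimum of a non-convex function. This leaves open what determines the optimum that is found, and whether it is the one to which the consistency theory applies. Meng [4] pointed out that the original analysis of LLA does not address multimodality.

Let $Y_1,\dots,Y_n$ be independent $\mathcal N(0,\Omega_0^{-1})$ vectors in $\mathbb R^q$, and let $S=n^{-1}\sum_iY_iY_i^T$. Our main result, Theorem 2, shows that the graph of a mode determines the whole matrix up to a critical number of edges, and identifies that number. Below it, the modes are indexed by graphs, so MAP estimation amounts to choosing a graph. Just above it, two modes can share a graph and a sign pattern and still be far apart. Theorems 3 and 4 remove the restriction on the global scale for a class of priors that includes the horseshoe. Theorems 6–8 describe which modes LLA returns and which modes are accurate.

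## II. Background and Motivation

Give the diagonal of $\Omega\succ0$ a flat prior, and give each $\omega_{ij}$, $i<j$, the density $p(x)\propto p_1(|x|/\tau)$, where $\tau$ is the global scale. Write
$$\rho=-\log p,\qquad v=-\rho'',\qquad \ell(\Omega)=\tfrac n2\{\operatorname{tr}(S\Omega)-\log\det\Omega\}.$$
We penalize each pair once. Summing over $i\ne j$, as in [1], doubles $a$ below.

The horseshoe density [5] is infinite at zero, so its global MAP problem is degenerate, and the meaningful objects are local. For a graph $G$ with edge set $E$, let $\mathcal L_G$ be the space of symmetric matrices whose off-diagonal entries vanish outside $E$. A **mode on $G$** is a local minimizer of
$$f_G(\Omega)=\ell(\Omega)+\sum_{e\in E}\rho(|\omega_e|)$$
among positive definite $\Omega\in\mathcal L_G$ with $\omega_e\neq0$ for all $e\in E$. If $p$ is bounded, every local maximum of the posterior density is a mode on its own graph.

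The closest uniqueness results for precision matrices constrain the spectral norm so that the objective becomes convex [6], [7]. This requires $v$ to be bounded. In regression, sparse eigenvalue conditions play the same role [8]. Other work follows LLA from a particular start under conditions on $\Omega_0$ [9], [10]. The consistency theorem of [1] inherits from [11] a prior truncated to bounded eigenvalues and the restriction $q<n$.

We instead use the second-order condition that every mode satisfies. This idea is due to Chen, Xu and Ye [12], who used it to bound the nonzero entries and the number of local minimizers in bridge-penalized least squares. A quadratic loss has constant curvature. The curvature of $\ell$ varies, and the threshold arises from its competition with the curvature of the penalty.

**Remark 1.** Complete monotonicity alone gives no uniqueness, even on one edge. Take $p_1(x)=\int_0^1ue^{-ux}du$, with penalty $\rho_1$ and $v_1=-\rho_1''$. Then $v_1'(0)=1/135>0$ and $v_1(\infty)=0$. For $v_1(0)<\gamma<\max v_1$, the function $\gamma x+\rho_1'(x)$ rises, falls and rises again. Hence $\gamma x^2/2-zx+\rho_1(x)$ has two strict local minima in $(0,\infty)$ for a suitable $z$.

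Now let $q=2$, $\tau^2=\gamma/n$, $S_{11}=S_{22}=1$ and $S_{12}=-z/(n\tau)$. Minimizing $\ell$ over the diagonal gives $n\{S_{12}\omega+\omega^2/2+O(\omega^4)\}$ plus a constant. Setting $\omega=\tau x$ shows that the edge carries two modes for all large $n$.

The same example shows that a completely monotone $p$ need not have a completely monotone $\rho'$. That implication is used for the horseshoe in [1], [13]. Theorem 4 shows that its conclusion there is nevertheless correct.

## III. Connection Between Modes and Graphs Under Completely Monotone Priors

We say that a completely monotone prior has **tail exponent $a>0$** if $p_1$ is regularly varying at infinity with index $-a$, and $(\log p_1)''$ is bounded away from zero near the origin. The horseshoe and horseshoe-like [11] priors have $a=2$. The generalized double Pareto prior $p_1(x)=(1+x)^{-a}$ is another example.

A **block** of a graph is a bridge or a maximal 2-connected subgraph. Throughout, $S$ is positive semidefinite with positive diagonal.

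**Theorem 2.** *Fix a completely monotone $p_1$ with tail exponent $a$, and fix $\epsilon\in(0,1)$. There are $\delta>0$ and $n_0$ such that the following hold whenever $\tau\sqrt n\le\delta$.*

*(a) Let $q$ be arbitrary and $\max_iS_{ii}\le1$. If every block of $G$ has at most $(1-\epsilon)n/(2a)$ edges, there is at most one mode on $G$.*

*(b) If $n\ge n_0$, there are a graph with $q\le n$ vertices and at most $(1+\epsilon)n/(2a)$ edges, and a positive definite correlation matrix $S$, for which the graph carries two modes with the same signs. Both persist under small perturbations of $S$.*

Part (a) is deterministic and allows singular $S$. A small value of $\tau\sqrt n$ is also the regime assumed in [1], [11]. The two modes in (b) can be made arbitrarily far apart in spectral norm as $n$ grows. Taking $j$ disjoint copies of that graph gives $2^j$ modes.

Remark 1 shows that some condition on $\tau$ is needed in (a). It can be dropped for the following two classes, both invariant under changes of scale:
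$$\mathcal B_a:\quad \rho'(x)=\int_0^\infty e^{-xt}\kappa(t)\,dt,\qquad 0\le\kappa\le a,\quad \rho'\not\equiv0;$$
$$\mathcal T_a:\quad \rho'(x)=\int_{[0,\infty)}\frac{U(dc)}{x+c},\qquad U\text{ a positive measure of mass }a.$$
The class $\mathcal T_a\subset\mathcal B_a$ contains the logarithmic and generalized double Pareto penalties. Penalties with completely monotone derivative are called Bernstein penalties. They correspond to infinitely divisible mixing measures [14], [15].

**Theorem 3.** *Let $n$, $q$ and $S$ be arbitrary, and let every block of $G$ have at most $m$ edges. There is at most one mode on $G$ if $\rho\in\mathcal T_a$ and $m<n/(2a)$, or if $\rho\in\mathcal B_a$ and $m<n/(12a)$.*

The first constant is optimal by Theorem 2(b).

**Theorem 4.** *The horseshoe penalty belongs to $\mathcal B_2$.*

**Corollary 5.** *Under the GHS, a graph with fewer than $n/24$ edges per block carries at most one mode, for all data and all $\tau$. For standardized data with $\tau\sqrt n\to0$, the largest number of edges that guarantees uniqueness is $(1+o(1))n/4$.*

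The corollary follows directly from Theorems 2–4. Proofs of all theorems are in the Supplementary Material.

## IV. The Output of LLA for the GHS

The LLA update is
$$\Omega^{(t+1)}=\operatorname*{argmin}_{\Omega\succ0}\Big\{\ell(\Omega)+\sum_{i<j}\rho'(|\omega_{ij}^{(t)}|)\,|\omega_{ij}|\Big\}.\tag{1}$$
When $\rho'(0+)=\infty$, as for the horseshoe, an entry that reaches zero stays there.

**Theorem 6.** *Let $p$ be completely monotone with $\rho'(0+)=\infty$, and let $S\succ0$.*

*(a) From every start, the graph of $\Omega^{(t)}$ is eventually a fixed graph $G$, and $\Omega^{(t)}$ converges to a stationary point of $f_G$.*

*(b) For Lebesgue almost every $S$ and almost every start, the limit is a mode and convergence is geometric.*

Below the threshold, random restarts that end with the same graph therefore end with the same matrix, almost surely. Different graphs do occur, and under independence the modes can be counted.

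Call a start **dense** if all but $o(q^2)$ of its off-diagonal entries have modulus at least $\sqrt{2/n}$, for a fixed $o(q^2)$ sequence. With $\Phi$ the standard normal distribution function, put $\beta=2\Phi(-2\sqrt2)\approx0.0047$.

**Theorem 7.** *Consider the GHS with $\Omega_0=I$, $q\to\infty$ and $q^2/n\to0$.*

*(a) Uniformly over $\tau$ and dense starts, the LLA limit has at least $(\beta-o_P(1))\binom q2$ edges. Any average $\bar\Omega$ of such limits satisfies*
$$\|\bar\Omega-I\|_F^2\ge(2\beta-o_P(1))\,q^2/n.$$

*(b) If also $\tau\sqrt n\to0$, each such limit has $(\beta+o_P(1))\binom q2$ edges, and the total number of modes is $2^{(\beta+o_P(1))\binom q2}$.*

In this setting the squared rate in [1, Theorem 4] is $q\log q/n$. That rate does not hold for LLA from dense starts, however $\tau$ is tuned and however many runs are averaged.

## V. Consistency of Sparse Modes

We measure error by
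$$J(\Omega,\Omega')=\operatorname{tr}(\Omega^{-1}\Omega')+\operatorname{tr}(\Omega'^{-1}\Omega)-2q,$$
the sum of Stein's loss in its two directions. Let the graph $G_0$ of $\Omega_0$ have $s$ edges. For $\lambda>0$ and $m\ge s$, put
$$t_m=(1+a)m+(m-s)\log q+\lambda.$$

**Theorem 8.** *Let $\rho\in\mathcal B_a$ and $n\ge3$, and let $q$ and $\Omega_0\succ0$ be arbitrary. There are absolute constants $c,C>0$ and a random variable $R\ge0$ with $\mathbb ER=2q/(n-2)$ such that the following hold with probability at least $1-2e^{-\lambda}$.*

*(a) Every mode $\hat\Omega$ on a graph that contains $G_0$ and has $m$ edges, with $t_m\le cn$, satisfies*
$$J(\hat\Omega,\Omega_0)\le Ct_m/n+R.$$

*(b) Suppose $t_s\le cn$ and all nonzero partial correlations have modulus at least $C\sqrt{t_s/n}$. Then $G_0$ carries exactly one mode. LLA restricted to $\mathcal L_{G_0}$ converges to it from every start with $|\omega^{(0)}_e|\ge|\omega_{0,e}|/2$ on the edges of $G_0$.*

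For $m=O(s)$, part (a) gives the squared rate $(q+s)\log q/n$ of [1]. It does so simultaneously for all such modes and all $\tau$, with no eigenvalue bound and with $q>n$ allowed. On $G_0$ the rate is $(q+s)/n$.

## VI. Concluding Remarks

Complete monotonicity makes LLA an EM algorithm [3]. Whether a graph determines its mode depends on a different feature of the prior, the tail exponent, through the critical edge count $n/(2a)$.

Several questions remain. For the horseshoe at unrestricted scale, we place the critical constant only between $1/24$ and $1/4$. The data in Theorem 2(b) form a set of positive probability, but are not shown to be typical of any model. Theorem 7 is limited to $q=o(\sqrt n)$. Finally, our convergence results concern the exact update (1), whereas [1] performs one coordinate sweep per update. Theorems 2, 3 and 8(a) apply to a mode however it was computed.

## References

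[1] K. Sagar, J. Datta, S. Banerjee and A. Bhadra, "Maximum a posteriori estimation in graphical models using local linear approximation," arXiv preprint, March 2023.

[2] Y. Li, B. A. Craig and A. Bhadra, "The graphical horseshoe estimator for inverse covariance matrices," *J. Comput. Graph. Statist.*, vol. 28, 2019.

[3] H. Zou and R. Li, "One-step sparse estimates in nonconcave penalized likelihood models," *Ann. Statist.*, vol. 36, 2008.

[4] X.-L. Meng, discussion of [3], *Ann. Statist.*, vol. 36, pp. 1542–1552, 2008.

[5] C. M. Carvalho, N. G. Polson and J. G. Scott, "The horseshoe estimator for sparse signals," *Biometrika*, vol. 97, 2010.

[6] P.-L. Loh and M. J. Wainwright, "Support recovery without incoherence: A case for nonconvex regularization," *Ann. Statist.*, vol. 45, 2017.

[7] L. Gan, N. N. Narisetty and F. Liang, "Bayesian regularization for graphical models with unequal shrinkage," *J. Amer. Statist. Assoc.*, vol. 114, 2019.

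[8] C.-H. Zhang and T. Zhang, "A general theory of concave regularization for high-dimensional sparse estimation problems," *Statist. Sci.*, vol. 27, 2012.

[9] J. Fan, L. Xue and H. Zou, "Strong oracle optimality of folded concave penalized estimation," *Ann. Statist.*, vol. 42, 2014.

[10] Q. Sun, K. M. Tan, H. Liu and T. Zhang, "Graphical nonconvex optimization for optimal estimation in Gaussian graphical models," arXiv:1706.01158.

[11] K. Sagar, S. Banerjee, J. Datta and A. Bhadra, "Precision matrix estimation under the horseshoe-like prior-penalty dual," arXiv:2104.10750.

[12] X. Chen, F. Xu and Y. Ye, "Lower bound theory of nonzero entries in solutions of $\ell_2$-$\ell_p$ minimization," *SIAM J. Sci. Comput.*, vol. 32, 2010.

[13] K. Sagar and A. Bhadra, "A Laplace mixture representation of the horseshoe and some implications," *IEEE Signal Process. Lett.*, vol. 29, 2022.

[14] N. G. Polson and J. G. Scott, "Local shrinkage rules, Lévy processes and regularized regression," *J. R. Stat. Soc. B*, vol. 74, 2012.

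[15] R. L. Schilling, R. Song and Z. Vondraček, *Bernstein Functions*, 2nd ed. De Gruyter, 2012.

[16] N. H. Bingham, C. M. Goldie and J. L. Teugels, *Regular Variation*. Cambridge Univ. Press, 1987.

[17] R. J. Martin and M. J. Kearney, "An exactly solvable self-convolutive recurrence," *Aequationes Math.*, vol. 80, 2010.

[18] H. Attouch, J. Bolte and B. F. Svaiter, "Convergence of descent methods for semi-algebraic and tame problems," *Math. Program.*, vol. 137, 2013.

[19] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan and B. Recht, "First-order methods almost always avoid strict saddle points," *Math. Program.*, vol. 176, 2019.

[20] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.

# Supplementary Material

Write $\Sigma=\Omega^{-1}$, $\langle A,B\rangle=\operatorname{tr}(AB)$, $\|V\|_\Omega^2=\operatorname{tr}(\Sigma V\Sigma V)$ and $\phi(r)=r+r^{-1}-2$. We will use the identity
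$$(r-1)^2+(r^{-1}-1)^2=\phi(r)^2+2\phi(r).\tag{S1}$$
For $\Omega,\Omega'\succ0$, let $\Delta=\Omega'-\Omega$ and $J=J(\Omega,\Omega')$, and let $r_i$ be the eigenvalues of $\Sigma\Omega'$. Summing (S1) over the $r_i$ gives
$$J=\langle\Sigma-\Sigma',\Delta\rangle=\sum_i\phi(r_i),\qquad \|\Delta\|_\Omega^2+\|\Delta\|_{\Omega'}^2\le J^2+2J.\tag{S2}$$
A mode on $G$ satisfies the first- and second-order conditions
$$\Sigma_{ii}=S_{ii},\qquad n(\Sigma_e-S_e)=\rho'(|\omega_e|)\operatorname{sgn}\omega_e\quad(e\in E),\tag{S3}$$
$$\sum_{e\in E}v(|\omega_e|)V_e^2\le\tfrac n2\|V\|_\Omega^2\qquad(V\in\mathcal L_G).\tag{S4}$$

A completely monotone $p$ is the Laplace transform of a positive measure. Hence $\rho$ is analytic on $(0,\infty)$, and $\rho'$ and $v$ are the mean and variance of the exponentially tilted mixing measure. Both are positive for the priors considered here.

## S.I. Proof of Theorems 2(a) and 3

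**Reduction to blocks.** Fix the off-diagonal entries $\omega\in\mathbb R^E$. As a function of the diagonal, $\ell$ is strictly convex, and Hadamard's inequality shows that its sublevel sets are compact. Its unique minimizer is smooth in $\omega$ and is characterized by $\Sigma_{ii}=S_{ii}$. Call the minimum $\bar\ell_G(\omega)$. Modes correspond bijectively to local minima of $\bar\ell_G(\omega)+\sum_e\rho(|\omega_e|)$.

Suppose $G=G_1\cup G_2$, where the two parts share only the vertex $i$. Let $K_1,K_2$ be their minimizers. Couple the two Gaussian laws so that they are conditionally independent given coordinate $i$. The resulting law has the required variances. Its precision matrix is $K_1+K_2-S_{ii}^{-1}e_ie_i^T$, with $K_1,K_2$ padded by zeros, and its determinant is $S_{ii}\det K_1\det K_2$. Therefore $\bar\ell_G=\bar\ell_{G_1}+\bar\ell_{G_2}+\text{const}$. The same holds for disjoint parts. It thus suffices to treat a graph with $m$ edges in total.

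**A two-point inequality.** For $0<x<y$ and $h=y-x$, define
$$D=h\{\rho'(x)-\rho'(y)\},\qquad B=h^2\{v(x)+v(y)\}.$$
We claim that
$$B-2D\ge D^2/b\tag{S5}$$
in each of the following three cases.

*Case 1: $\rho\in\mathcal T_a$ and $b=a$.* Put $r_c=(y+c)/(x+c)$. Then $D=\int\phi(r_c)\,U(dc)$, and (S1) gives $B-2D=\int\phi(r_c)^2\,U(dc)$. Apply the Cauchy–Schwarz inequality.

*Case 2: $\rho\in\mathcal B_a$ and $b=6a$.* Put $g(t)=e^{-xt/h}(1-e^{-t})\kappa(t/h)$. Then
$$D=\int_0^\infty g(t)\,dt,\qquad B=\int_0^\infty t\coth(t/2)\,g(t)\,dt.$$
Moreover,
$$t\coth(t/2)-2\ \ge\ \tfrac13(t-1+e^{-t})\ \ge\ \frac1{3a}\int_0^tg.$$
The second inequality uses $\kappa\le a$. For the first, multiply the difference by $3(1-e^{-t})$. The result is $2t+4te^{-t}-5+4e^{-t}+e^{-2t}$, which vanishes at zero and has derivative $4e^{-t}(\sinh t-t)\ge0$. Integrating against $g$ gives $B-2D\ge D^2/(6a)$.

*Case 3: tail exponent $a$, any $b>a$, and $x\ge K\tau$ with $K=K(b,p_1)$ large.* Apply the monotone density theorem [16, §1.7] to the successive derivatives of $p_1$. It shows that $x^jp_1^{(j)}(x)/p_1(x)$ tends to the value it has for $x^{-a}$. Hence
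$$x\rho'(x)\to a,\qquad x^2v(x)\to a,\qquad x^4v''(x)\to6a\qquad\text{as }x/\tau\to\infty.\tag{S6}$$
Integration by parts gives
$$D=h\int_x^yv(t)\,dt,\qquad B-2D=h\int_x^y(t-x)(y-t)v''(t)\,dt.$$
Compare with the penalty $a\log x$. For any $\eta>0$ and large enough $K$, we get $D\le(1+\eta)a\phi(y/x)$ and $B-2D\ge(1-\eta)a\phi(y/x)^2$. This proves (S5).

**Two modes require many edges.** Let $\Omega\ne\Omega'$ be modes on $G$, so that $J>0$. Define
$$D_e=n(\Sigma_e-\Sigma'_e)\Delta_e,\qquad B_e=\{v(|\omega_e|)+v(|\omega'_e|)\}\Delta_e^2.$$
By (S2)–(S4),
$$\sum_eD_e=\tfrac n2J,\qquad \sum_eB_e\le\tfrac n2(J^2+2J).$$
If $\omega_e$ and $\omega_e'$ have the same sign, (S3) shows that $D_e$ and $B_e$ are the quantities in (S5). If the signs differ, then $D_e\le0\le B_e$. Consequently, whenever (S5) applies to the entries of the two modes,
$$\frac n2J^2\ \ge\ \sum_e(B_e-2D_e)\ \ge\ \frac1b\sum_e(D_e)_+^2\ \ge\ \frac{(nJ/2)^2}{bm}.$$
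Thus $m\ge n/(2b)$. Cases 1 and 2 now give Theorem 3.

For Theorem 2(a), take $V=e_ie_j^T+e_je_i^T$ in (S4). This gives $v(|\omega_{ij}|)\le n(\Sigma_{ii}\Sigma_{jj}+\Sigma_{ij}^2)\le2n$, and so
$$(\log p_1)''(|\omega_{ij}|/\tau)\le2n\tau^2\le2\delta^2.$$
The function $(\log p_1)''$ is bounded away from zero on $(0,K]$. For small $\delta$, every edge entry of every mode therefore exceeds $K\tau$ in modulus. Apply Case 3 with $b=a/(1-\epsilon/2)$. ∎

## S.II. Proof of Theorem 2(b)

It suffices to prove the claim eventually along any sequence with $n\to\infty$ and $\tau\sqrt n\to0$. Fix $N\in(1,1+\epsilon)$.

**Step 1: a limiting problem with two minima.** Let $h(\mu)=\mu^2/(1+\mu)$. We will choose $z_1,z_2$ and weights $\pi_1,\pi_2>0$ with $\pi_1+\pi_2<1$. Define
$$F(x_1,x_2)=\sum_{j=1}^2\pi_j\Big(\frac{x_j^2}2-z_jx_j+N\log|x_j|\Big)-\int_0^\mu h,\qquad \mu=\pi_1x_1+\pi_2x_2.$$
For $|z|>2\sqrt N$, let $X(z)$ be the root of $X+N/X=z$ with $X^2>N$. Put
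$$H(\mu)=\sum_{j=1}^2\pi_jX(z_j+h(\mu))-\mu.$$
A zero $\mu>0$ of $H$ gives the stationary point $x_j=X(z_j+h(\mu))$ of $F$. At such a zero,
$$H'(\mu)=h'(\mu)\chi-1,\qquad \chi=\sum_{j=1}^2\frac{\pi_j}{1-N/x_j^2}.$$
The Hessian of $F$ is $\operatorname{diag}\{\pi_j(1-N/x_j^2)\}-h'(\mu)\pi\pi^T$. It is positive definite when $H'(\mu)<0$.

Since $N>1$, we can choose $c\in(\sqrt N,N)$. Set $z_1=c+N/c$ and $g(\mu)=X(z_1+h(\mu))-c$. As $\mu\to\infty$, we have $g(\mu)-\mu\to N/c-1>0$. Choose in turn:

- $\mu_1>0$, as large as desired, with $g(\mu_1)>\mu_1$;
- $\pi_1<1$ with $\pi_1g(\mu_1)>\mu_1$;
- $\mu_2>\mu_1$ with $\pi_1g(\mu_2)<\mu_2$.

For small $\pi_2$, define $z_2$ by $X(z_2)=-\pi_1c/\pi_2$. Then $H(\mu)=\pi_1g(\mu)-\mu+O(\pi_2)$ on $[0,\mu_2]$, so $H(\mu_1)>0>H(\mu_2)$. Also $H(0)=0$ and $H'(0)=-1$, so $H(\mu_0)<0$ for some small $\mu_0>0$.

Now increase $z_2$ slightly. This makes $H(0)>0$ and preserves the other three signs. Since $\partial H/\partial z_2>0$, Sard's theorem lets us also make every zero simple. Then each of $(0,\mu_0)$ and $(\mu_1,\mu_2)$ contains a zero of $H$ at which
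$$h'(\mu)\chi<1.\tag{S7}$$
These give two strict local minima of $F$, both with $x_1>0>x_2$.

**Step 2: the graph and the data.** By the prime number theorem, choose primes $\nu$ so that $q=\nu^2$ satisfies $aq^2/n\to N$. The vertices are the points of the plane $\mathbb F_\nu^2$. Divide its $\nu+1$ directions into classes $\mathcal D_0,\mathcal D_1,\mathcal D_2$ with $|\mathcal D_j|/\nu\to\pi_j$, where $\pi_0=1-\pi_1-\pi_2$. Let $A_j$ be the adjacency matrix joining two points when the line through them has direction in $\mathcal D_j$. These are the classical net graphs.

Let $u=\mathbf 1/\sqrt q$. Let $\Pi_d$ project onto the mean-zero functions that are constant on lines of direction $d$. The $\Pi_d$ are mutually orthogonal and sum to $I-uu^T$, and
$$A_j=\nu\sum_{d\in\mathcal D_j}\Pi_d+|\mathcal D_j|(\nu uu^T-I).$$
Hence the span of $I,A_0,A_1,A_2$ is an algebra. Each $A_j$ is regular of degree $(\pi_j+o(1))q$, and
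$$\|A_j/q-\pi_juu^T\|_{\rm op}\to0.\tag{S8}$$

Let $G$ have adjacency matrix $A_1+A_2$. It has fewer than $q^2/2\le(1+\epsilon)n/(2a)$ edges for large $n$. Choose $z_0$ so that $\sum_{j=0}^2\pi_jz_j=0$, and put
$$S=I-q^{-1}\sum_{j=0}^2z_jA_j.$$
This matrix has unit diagonal, and $\|S-I\|_{\rm op}\to0$ by (S8). As $q\le n$, it is a possible sample covariance.

**Step 3: two stationary points.** Restrict $f_G$ to matrices
$$\Omega=(1+y/\nu)I+(x_1A_1+x_2A_2)/q.$$
Let $\lambda_i$ be the eigenvalues of $\Omega-I$. By (S8), one of them tends to $\mu$ and the others tend uniformly to zero. Also $\sum_i\lambda_i^2\to y^2+\sum_j\pi_jx_j^2$. Thus
$$\sum_i\{\lambda_i-\log(1+\lambda_i)\}\to\mu-\log(1+\mu)+\tfrac12\Big(y^2+\sum_j\pi_jx_j^2-\mu^2\Big).$$
Since $q\tau\to0$, (S6) gives $\rho(|x_j|/q)-\rho(1/q)\to a\log|x_j|$. Up to an additive constant, $(2/n)f_G$ therefore converges to $y^2/2+F(x)$, locally uniformly on $\{\mu>-1,\ x_1x_2\ne0\}$.

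The restriction consequently has local minimizers converging to the two minima from Step 1, with $y\to0$. At each of them, $\Sigma$ lies in the algebra of Step 2. The gradient of $f_G$ on $\mathcal L_G$ thus lies in the span of $I,A_1,A_2$. It is also orthogonal to that span, so it vanishes.

**Step 4: both points are modes.** At either point, $\Sigma=I-\theta uu^T+o(1)$ in spectral norm, where $\theta=\mu/(1+\mu)$. Note that $h'(\mu)=2\theta-\theta^2\ge\theta>0$.

For $V\in\mathcal L_G$, write $Vu=\gamma u+w$ with $w\perp u$. Put $b=w+\gamma u/2$ and $T=ub^T+bu^T$. Then
$$\langle V,T\rangle=\|T\|_F^2=\gamma^2+2\|w\|^2.$$
Let $Q(V)=\sum_{i,l}(1-P_{il})V_{il}^2$, where $P_{il}=N/x_j^2<1$ on the edges of $A_j$ for $j=1,2$, and $P_{il}=0$ elsewhere. By (S6), the Hessian of $(2/n)f_G$ in direction $V$ equals
$$Q(V)-(2\theta-\theta^2)\gamma^2-2\theta\|w\|^2+o(\|V\|_F^2).$$
This is at least $Q(V)-h'(\mu)\|T\|_F^2+o(\|V\|_F^2)$.

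Since $T_{il}=(b_i+b_l)/\sqrt q$, regularity and (S8) give
$$\sum_{i,l}(A_j)_{il}T_{il}^2=(\pi_j+o(1))\|T\|_F^2,\qquad \sum_iT_{ii}^2=o(\|T\|_F^2).$$
A weighted Cauchy–Schwarz inequality applied to $\langle V,T\rangle$ now yields $\|T\|_F^2\le(\chi+o(1))Q(V)$. All these estimates are uniform in $V$. By (S7), the Hessian is positive definite for large $n$.

Both points are therefore modes, and the implicit function theorem shows that they persist for nearby $S$. Their eigenvalues in direction $u$ differ by at least $\mu_1-\mu_0-o(1)$. ∎

## S.III. Proof of Theorem 4

After rescaling, the horseshoe density is proportional to $W(x^2)$, where
$$W(z)=e^zE_1(z)=\int_0^\infty\frac{e^{-r}}{z+r}\,dr;$$
see [5]. The reciprocal of a nonzero Stieltjes function has the form
$$\frac1{W(z)}=\alpha_0+\alpha_1z+\int_{(0,\infty)}\frac z{z+r}\,\xi(dr),$$
with $\alpha_0,\alpha_1\ge0$ and $\xi$ a positive measure [15, Theorems 6.2 and 7.3].

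Here $W(0+)=\infty$, so $\alpha_0=0$. The expansion $W(z)\sim\sum_j(-1)^jj!\,z^{-j-1}$ shows that $\alpha_1=1$ and that $\xi$ has mass one. Applying monotone convergence to successive remainders shows that all moments $m_j$ of $\xi$ are finite.

Since $W'=W-1/z$, the derivative $g=\rho'$ of the penalty is
$$g(x)=\frac2{xW(x^2)}-2x=\int\frac{2x}{x^2+r}\,\xi(dr)=2\int_0^\infty e^{-xt}k(t)\,dt,$$
where $k(t)=\int\cos(t\sqrt r)\,\xi(dr)\le1$. It remains to prove that $k>0$.

Differentiating the first expression for $g$ gives $2(xg-2)=g'-g^2+g/x$. Inverting the Laplace transform yields
$$2k'(t)=-tk(t)+I(t),\qquad I(t)=\int_0^t\Gamma(k(u),k(t-u))\,du,\tag{S9}$$
with $\Gamma(x,y)=(x+y)/2-2xy$. Comparing Taylor coefficients gives the recurrence studied in [17],
$$m_0=1,\qquad m_{j+1}=jm_j+\sum_{i=0}^jm_im_{j-i}.$$
The values $m_0,\dots,m_{10}$ are
$$1,\ 1,\ 3,\ 13,\ 71,\ 461,\ 3447,\ 29093,\ 273343,\ 2829325,\ 31998903.$$
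In particular, $|k'|\le1$ and $|k''|\le1$.

**The interval $[0,3]$.** Successive Taylor polynomials of the cosine bound it alternately from above and below. Thus $k(t)$ lies between the partial sums of $\sum_j(-1)^jm_jt^{2j}/(2j)!$ ending at $j=9$ and $j=10$. Evaluating these rational sums gives the following bounds.

| $t$ | 0.5 | 1 | 1.5 | 2 | 2.5 | 3 |
|---|---|---|---|---|---|---|
| lower bound on $k(t)$ | 0.88 | 0.60 | 0.34 | 0.18 | 0.15 | 0.13 |
| upper bound on $k(t)$ | 0.89 | 0.61 | 0.35 | 0.19 | 0.16 | 0.18 |

On each grid interval, the linear interpolation error is at most $1/32$ and its integral is at most $1/96$. Hence $k>0$ on $[0,3]$, and
$$k<0.65\text{ on }[1,2],\qquad k<0.39\text{ on }[1.5,2],\qquad k<\tfrac13\text{ on }[2,3],$$
$$\int_0^2(k-\tfrac13)_+\le\tfrac12(\tfrac13+0.85)+\tfrac4{96}<0.64.$$

**Beyond $3$.** Suppose that $t>3$ is the first point after $3$ at which $k$ leaves $(0,1/3)$.

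Suppose first that $k(t)=0$. For $0<u\le t/2$, put $x=k(u)$ and $y=k(t-u)$. If $t-u\ge2$, then $x\le1$ and $y<1/3$. Otherwise $1<u<2$ and $1.5<t-u<2$, so $x<0.65$ and $y<0.39$. In both cases
$$\Gamma(x,y)=\tfrac12xy\,(x^{-1}+y^{-1}-4)>0.$$
By symmetry $I(t)>0$, and (S9) gives $k'(t)>0$. This is impossible at a first zero.

Suppose instead that $k(t)=1/3$. On $[0,1]^2$,
$$\Gamma(x,y)\le\tfrac16+\tfrac12(x-\tfrac13)_++\tfrac12(y-\tfrac13)_+.$$
Indeed, $\Gamma\le\max(x,y)/2$ when the maximum is at least $1/4$, and $\Gamma\le1/8$ otherwise. For $u\le1/3$ we have $x=k(u)\ge17/18$ and $y=k(t-u)\ge1/3-u$. On that range, $\Gamma=x/2-(2x-\tfrac12)y$ improves on the displayed bound by at least $\frac{25}{18}(\frac13-u)$. The same gain occurs at the other end of $[0,t]$. Therefore
$$I(t)\le\frac t6+0.64-\frac{50}{324}<\frac t3.$$
Now (S9) gives $k'(t)<0$, which is impossible when $k$ reaches $1/3$ from below.

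Thus $0<k\le1$ everywhere, and $\kappa=2k$ has the required properties. ∎

## S.IV. Proof of Theorem 6

**(a)** The edge sets decrease, so they are eventually equal to a fixed $E$. From then on, optimality in (1) gives $\Sigma^{(t+1)}_{ii}=S_{ii}$ and
$$\rho'(|\omega_e^{(t)}|)=n|\Sigma_e^{(t+1)}-S_e|\le2n\max_iS_{ii}\qquad(e\in E).\tag{S10}$$
So the $|\omega_e^{(t)}|$ are bounded away from zero, and the penalty is bounded below. Concavity of $\rho$ makes $f_G$ nonincreasing along the iterates. Since $S\succ0$, the sublevel sets of $\ell$ are compact. The iterates therefore remain in a compact subset of the domain of $f_G$.

On the convex hull of that set, $\ell$ is strongly convex. Hence
$$f_G(\Omega^{(t)})-f_G(\Omega^{(t+1)})\ge c_1\|\Omega^{(t+1)}-\Omega^{(t)}\|_F^2$$
for some $c_1>0$. The steps tend to zero, so the signs are eventually constant. Optimality then gives
$$\|\nabla f_G(\Omega^{(t+1)})\|_F\le c_2\|\Omega^{(t+1)}-\Omega^{(t)}\|_F.$$
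For a real-analytic function, a sequence in a compact subset of its domain that satisfies these two inequalities converges to a stationary point [18, Theorem 2.9].

**(b)** We follow the stable manifold approach of [19], with an extra step for changes of graph. With the diagonal of $S$ fixed, the gradient of $\bar\ell_G+\sum_e\rho(|\omega_e|)$ is $n(S_e)_{e\in E}$ plus a smooth function of $\omega$. By Sard's theorem, for almost every $S$ all stationary points on all graphs are nondegenerate. In particular, there are countably many.

Near a stationary point, (1) is a smooth map of $\mathbb R^E$ with Jacobian
$$(\nabla^2\bar\ell_G)^{-1}\operatorname{diag}\{v(|\omega_e|)\}.$$
Its eigenvalues are positive. At a mode they are all below one, which gives geometric convergence. At any other stationary point, one of them exceeds one. By the stable manifold theorem, the points whose orbits remain near such a point lie in a submanifold of positive codimension, which is a null set.

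It remains to check that null sets pull back to null sets. Suppose that one update takes $\omega\in\mathbb R^E$ to $\omega'$, whose graph $G'$ has edges $E'\subset E$. For $e\in E'$, optimality gives
$$|\omega_e|=(\rho')^{-1}\big(|\partial_e\bar\ell_{G'}(\omega')|\big).$$
The right side is smooth where it is defined. If $\omega'$ lies in a null subset of $\mathbb R^{E'}$, then so does $(|\omega_e|)_{e\in E'}$. By Fubini's theorem, $\omega$ lies in a null subset of $\mathbb R^E$. Take the countable union over stationary points, times and sequences of graphs. ∎

## S.V. Proof of Theorem 7

We have $\|S-I\|_F=O_P(q/\sqrt n)=o_P(1)$. Chi-squared tail bounds, conditional on each data column, also give $\max_j\|(S-I)e_j\|^2=O_P(q/n)$.

Let $\Omega$ minimize $\ell+\sum_ew_e|\omega_e|$ for arbitrary weights $w_e\in[0,\infty]$. This covers all LLA updates and all stationary points. The estimates below are uniform in the weights.

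Put $\Delta=\Omega-I$. Optimality gives $(\Sigma-S)_{ij}\Delta_{ij}\ge0$ for all $i,j$. By (S2),
$$J(I,\Omega)\le\|S-I\|_F\|\Delta\|_F\le\|S-I\|_F\sqrt{J^2+2J},$$
so $\|\Delta\|_F=o_P(1)$.

Write $\Sigma=I-\Delta+Q$, where $Q=\Delta\Sigma\Delta$. The same sign condition gives $|\Delta_{ij}|\le|(I-S+Q)_{ij}|$. Thus
$$\|\Delta e_j\|\le\|(S-I)e_j\|+o_P(1)\|\Delta e_j\|,$$
and consequently $\max_{i,j}|Q_{ij}|=O_P(q/n)=o_P(n^{-1/2})$. The optimality conditions now read
$$\omega_e=-\operatorname{sgn}(S_e-Q_e)\,\big(|S_e-Q_e|-w_e/n\big)_+.\tag{S11}$$

Let $E_\gamma=\{e:\sqrt n|S_e|\ge2\sqrt2+\gamma\}$. Entries of $S$ on disjoint pairs are independent. The central limit theorem and Chebyshev's inequality give
$$|E_\gamma|\Big/\binom q2\to2\Phi(-2\sqrt2-\gamma)\quad\text{in probability}$$
for small $|\gamma|$. Fix a small $\gamma>0$. The following statements hold with probability tending to one.

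**(a)** Theorem 4 gives $\rho'(x)\le2/x$ and $v(x)\le2/x^2$ for every $\tau$. Let $e\in E_{2\gamma}$. By (S11), each updated entry $\omega_e^{(t+1)}$ is zero or has sign $-\operatorname{sgn}S_e$, and
$$\sqrt n|\omega_e^{(t)}|\ge\sqrt2\quad\Longrightarrow\quad\sqrt n|\omega_e^{(t+1)}|\ge\sqrt2+\gamma.\tag{S12}$$
A dense start therefore retains all but $o(q^2)$ edges of $E_{2\gamma}$. The signs agree across starts, so
$$\sum_{e\in E_{2\gamma}}|\bar\omega_e|\ge\sqrt{2/n}\,\{|E_{2\gamma}|-o(q^2)\}.$$
Apply the Cauchy–Schwarz inequality and let $\gamma\downarrow0$.

**(b)** By (S6), the decreasing functions $x\mapsto\rho'(x/\sqrt n)/\sqrt n$ converge to $2/x$ locally uniformly. Hence
$$\inf_{x>0}\{x+\rho'(x/\sqrt n)/\sqrt n\}\to2\sqrt2.$$
By (S11), every stationary point has its edges in $E_{-\gamma}$. This gives the matching upper bound on the number of edges. Since $\binom q2<n/24$ eventually, Corollary 5 bounds the number of modes by $2^{|E_{-\gamma}|}$.

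Conversely, take any $E\subset E_{2\gamma}$. Start LLA with off-diagonal entries $\sqrt{2/n}$ on $E$ and zero elsewhere. By (S12) and Theorem 6(a), it converges to a stationary point with edge set $E$. At that point $v(|\omega_e|)\le2n/(\sqrt2+\gamma)^2$ and $\Sigma=I+o_P(1)$ in spectral norm. The Hessian is therefore positive definite, and there are at least $2^{|E_{2\gamma}|}$ modes. Let $\gamma\downarrow0$. ∎

## S.VI. Proof of Theorem 8

Let $\Sigma_0=\Omega_0^{-1}$ and $R=\sum_i\phi(S_{ii}/\Sigma_{0,ii})$. The moments of $\chi_n^2$ give $\mathbb ER=2q/(n-2)$.

Fix $G\supset G_0$ with $m$ edges. Its isolated vertices decouple, and at a mode they contribute at most $R$ to the loss. Delete them, so that $\dim\mathcal L_G\le3m$, and define
$$\eta_G=\sup\{\langle\Sigma_0-S,V\rangle:\ V\in\mathcal L_G,\ \|V\|_{\Omega_0}\le1\}.$$
For fixed $V$, this inner product is a centered linear combination of independent $\chi_1^2$ variables. It is sub-gamma with variance factor $2/n$ and scale $2/n$. It therefore exceeds $2\sqrt{t/n}+2t/n$ with probability at most $e^{-t}$ [20, §2.4].

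Take $t=3m\log5+2(m-s)\log q+\lambda\le5t_m$. Use a $1/2$-net of at most $5^{3m}$ points for each of the at most $(q^2/2)^{m-s}$ graphs, and sum over $m$. With probability at least $1-2e^{-\lambda}$,
$$\eta_G^2\le320\,t_m/n\qquad\text{for all }G\supset G_0\text{ with }5t_m\le n.$$
We work on this event, with $c=1/648$.

**(a)** Since $\kappa\le a$, we have $t\ge a^{-1}\int_0^te^{-xr}\kappa(r)\,dr$. Integrating against $e^{-xt}\kappa(t)\,dt$ gives $\rho'(x)^2\le2av(x)$.

Let $\Delta=\hat\Omega-\Omega_0$. By (S3), the Cauchy–Schwarz inequality and (S4),
$$|\langle S-\hat\Sigma,\Delta\rangle|\le\frac2n\sqrt{2am}\,\Big(\sum_ev(|\hat\omega_e|)\Delta_e^2\Big)^{1/2}\le2\sqrt{am/n}\,\|\Delta\|_{\hat\Omega}.$$
Put $\zeta^2=\eta_G^2+4am/n\le324\,t_m/n\le1/2$. By (S2),
$$J\le\eta_G\|\Delta\|_{\Omega_0}+2\sqrt{am/n}\,\|\Delta\|_{\hat\Omega}\le\zeta\sqrt{J^2+2J}.$$
Hence $J\le2\zeta^2/(1-\zeta^2)\le4\zeta^2$. Restoring the isolated vertices proves (a).

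**(b)** The case $s=0$ is immediate. Otherwise put $r=(C/2)\sqrt{t_s/n}$. The signal condition implies $r\le1/2$. Let
$$\mathcal K=\{\Omega\in\mathcal L_{G_0}:\|\Omega-\Omega_0\|_{\Omega_0}\le r\}.$$
For every symmetric $V$ and every edge $e=ij$ of $G_0$,
$$|V_e|\le\sqrt{\omega_{0,ii}\omega_{0,jj}}\,\|V\|_{\Omega_0}\le\frac{|\omega_{0,e}|}{2r}\|V\|_{\Omega_0}.\tag{S13}$$
Thus $|\omega_e-\omega_{0,e}|\le|\omega_{0,e}|/2$ on $\mathcal K$.

Suppose the current iterate has $|\omega_e^{(t)}|\ge|\omega_{0,e}|/2$ on all edges. Since $\rho'(x)\le a/x$, the weighted penalty in (1) differs on $\mathcal K$ from its value at $\Omega_0$ by at most $as$. On the boundary of $\mathcal K$, the inequality $x-\log(1+x)\ge x^2/3$ for $|x|\le1/2$ gives
$$\ell(\Omega)-\ell(\Omega_0)\ge\tfrac n2\big(r^2/3-\eta_{G_0}r\big)>as$$
when $C$ is large. By convexity, the update lies in the interior of $\mathcal K$. By induction, so do all later iterates.

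On $\mathcal K$, the bound $v(x)\le a/x^2$ and (S13) give
$$\tfrac n2\|V\|_\Omega^2-\sum_ev(|\omega_e|)V_e^2\ge\Big(\frac{2n}9-\frac{as}{r^2}\Big)\|V\|_{\Omega_0}^2.$$
For large $C$, the function $f_{G_0}$ is therefore strongly convex on $\mathcal K$. The steps tend to zero as in S.IV, so every limit point is a fixed point of the update. Such a point is interior and stationary. The iterates thus converge to the unique minimizer on $\mathcal K$, which is a mode. Since $as\le cn<n/12$, Theorem 3 shows that $G_0$ carries no other. ∎
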